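# Lynx: Graph Kernel Tracking to Any Accuracy in Near-Optimal Space

Claude

*Autonomous unpublished manuscript*

## Abstract

The random walk kernel compares two graphs through their common walks. The *Cheetah* algorithms of Li, Tong, Xiao and Fan track this kernel under low-rank updates by storing truncated spectral decompositions, but their error can stay constant until the stored rank is linear in the number of nodes $n$. We propose *Lynx*, a randomized tracker that needs no low-rank assumption on the graphs. Suppose that the weights are nonnegative, the starting and ending probabilities agree, and the decay factor is bounded away from divergence. Then *Lynx* attains relative error $\varepsilon$ after any number of updates. It uses $\tilde O(n/\varepsilon)$ space and $\tilde O(n/\varepsilon)$ worst-case time per rank-one update, even when the update is dense and signed. The guarantee covers undirected and directed graphs. We also prove that $\Omega(\min\{n/\varepsilon,n^2\})$ bits are necessary, already for a single update.

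## 1 Introduction

Graph kernels make it possible to compare molecules, brain networks and social networks without aligning their nodes. Such graphs often change in blocks. One joint project, for example, connects every member of one group to every member of another. A change of this kind has low rank, yet it may alter on the order of $n^2$ edge weights.

Li et al. [1] introduced the problem of tracking the random walk kernel under low-rank updates. Their *Cheetah-U* keeps $r$ eigenpairs of each graph. It absorbs an update of rank $r'$ in $O(n(r^2+r'^2))$ time and $O(n(r+r'))$ space, without storing the graphs. Their main result, Theorem 3.1 of [1], states an error bound after one update in terms of the discarded eigenvalues. No error bound is given for later steps or for directed graphs.

Truncation cannot give a small error on all graphs unless $r=\Omega(n)$. More generally, any summary that approximates the adjacency matrix to relative error $\varepsilon$ in spectral norm needs $\Omega(\min\{n/\varepsilon^2,n^2\})$ bits. Section 5.2 proves both facts. Later kernel estimators [5, 6] avoid truncation, but they need access to the stored graphs.

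*Lynx* avoids both limitations by never approximating the matrix in norm. It keeps several independent linear sketches of each graph and spends one on each step of a walk. A sketch decodes to a sparse unbiased estimate of the adjacency matrix with uncorrelated entries. With $\tilde O(ns)$ counters, the resulting kernel error decreases as $1/s$, faster than the usual sampling rate $1/\sqrt s$.

Write $1-\gamma$ for an upper bound on the convergence ratio of the kernel series. Our contributions are the following.

1. **Undirected Graphs.** *Lynx-U* has relative error $\varepsilon$ at any time step. It uses $\tilde O(n/(\varepsilon\gamma^2))$ space and the same time per rank-one update. The error bound does not involve discarded eigenvalues, the size of the updates or their number (Theorems 3.1 and 3.2).
2. **Directed Graphs.** *Lynx-D* costs one more factor of $1/\gamma$, whereas *Cheetah-D* is quadratic in $n$ in both time and space. With an additive guarantee, it also handles arbitrary starting and ending probabilities and changing node labels (Theorems 4.1 and 4.2). Changing attributes were left open in [1].
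3. **Optimality.** Every tracker needs $\Omega(\min\{n/(\varepsilon\gamma),n^2\})$ bits (Theorem 5.1). For fixed $\gamma\le1/5$ and $\varepsilon\ge1/n$, this settles the space complexity up to logarithmic factors.

To our knowledge, no earlier tracker combines near-linear space, near-linear time per dense rank-one update, and arbitrarily small error. Unlike *Cheetah*, ours is randomized and requires nonnegative weights whenever the kernel is read. The results are theoretical, and we have not optimized the logarithmic factors.

Section 2 states the problem. Sections 3 and 4 treat undirected and directed graphs. Section 5 proves the lower bounds, Section 6 discusses earlier work, and Section 7 concludes.

## 2 Problem Definition

Table 1: Symbols

| Symbol | Definition |
|---|---|
| $A^{(t)},\ \Delta A^{(t)}$ | adjacency matrix and its update at time $t$ |
| $n\ge2$ | number of nodes of each graph, including isolated nodes |
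| $\lambda$ | spectral norm of the current matrix $A$ |
| $W,\ d=W/n$ | sum of the entries of $A$, and average weighted degree |
| $p,\ q$ | starting and ending probabilities |
| $c,\ \gamma$ | decay factor and convergence margin |
| $r'$ | rank of an update |
| $s,\ K$ | size parameter of a sketch, and number of sketches per graph |

A prime denotes transposition, and $\|\cdot\|$ is the Euclidean or spectral norm. The subscript $a\in\{1,2\}$ identifies the graph. Note that $d=\mathbf 1'A\mathbf 1/n\le\lambda$.

For a complex random variable we write $\|Y\|_{L^2}=(\mathbb E|Y|^2)^{1/2}$. Variables $Y,Z$ are *uncorrelated* if $\mathbb E[(Y-\mathbb EY)\overline{(Z-\mathbb EZ)}]=0$. The notation $\tilde O$ hides polylogarithmic factors in $n,1/\varepsilon,1/\gamma$ and $1/\delta$. We count arithmetic operations and stored numbers, except where bits are specified.

The random walk kernel [1, 3] is

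$$
\mathrm{Ker}=(q_1\otimes q_2)'(I-cA_1'\otimes A_2')^{-1}(p_1\otimes p_2)
=\sum_{k\ge0}c^k\,(p_1'A_1^kq_1)(p_2'A_2^kq_2). \tag{2.1}
$$

Call a time step *admissible* if both current matrices are entrywise nonnegative and

$$\rho:=c\lambda_1\lambda_2\le1-\gamma .$$

The bound in [1] also needs such a margin, with each $\lambda_a$ replaced by an upper bound on the norm after the update. We assume nothing about the other time steps.

**PROBLEM 1. Graph Kernel Tracking with Prescribed Accuracy**

**Given:** (1) the initial matrices $A_1,A_2$; (2) a sequence of updates, each given as a sum of at most $r'$ outer products $xy'$ of real vectors, or as a list of changed entries; (3) parameters $\varepsilon,\gamma,\delta\in(0,1)$.

**Track:** an estimate that, at each admissible time $t$, satisfies with probability at least $1-\delta$

$$\mathrm{RelErr}:=\frac{|\widehat{\mathrm{Ker}}^{(t)}-\mathrm{Ker}^{(t)}|}{\mathrm{Ker}^{(t)}}\le\varepsilon .$$

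The factored form of an update is what the first line of the update subroutines in [1] produces. The input sequence is fixed independently of the tracker's random choices. Replacing $\delta$ by $\delta/T$ covers $T$ time steps simultaneously. If either matrix is zero our estimates of (2.1) are exact, so the proofs assume $\lambda_1,\lambda_2>0$.

## 3 *Lynx-U* for Undirected Graphs

In this section the matrices are symmetric and $p_a=q_a$, which includes the usual uniform choice. Section 4 removes both restrictions. We first describe the algorithm, and then analyze its accuracy and cost.

### 3.1 The Proposed Algorithm

The tracker rests on a subroutine for the following problem, in which symmetry plays no role.

**PROBLEM 2. Sample Tracking**

**Given:** a matrix $A$ under updates as in Problem 1, and an integer $s\ge1$.

**Track:** a linear sketch of size $\tilde O(ns)$. Whenever $A\ge0$, it must yield a sparse random matrix $M$ with mean $A$ and uncorrelated entries. The variance of entry $e$ should be about $\min\{\theta A(e),\theta^2\}$ or less, where $\theta=d/s$.

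**Algorithm 1** *Lynx-U*

**State:** $K$ sketches of each graph, all $2K$ independent.
**Input:** the updates at time $t$.
**Output:** $\widehat{\mathrm{Ker}}^{(t)}$.

1. Add the sketch of $\Delta A_a^{(t)}$ to each sketch of graph $a$.
2. Apply *Decode* to obtain $M_{a,1},\dots,M_{a,K}$.
3. For $0\le k\le K$, compute $Y_{a,k}=p_a'M_{a,1}\cdots M_{a,k}\,q_a$ by successive vector–matrix products.
4. Return $\mathrm{Re}\sum_{k=0}^Kc^kY_{1,k}Y_{2,k}$.

Problem 2 would be easy if $A$ were stored: one could round each entry below $\theta$ independently to $0$ or $\theta$. Here the entries are sums of dense updates that may cancel, and we can neither store nor visit them. The following sketch handles this. If $s>n$ we simply store $A$ and return $M=A$, so assume $s\le n$.

Put $J=\lceil\log_2n\rceil$ and $\beta=\lceil14\ln n\rceil$. Each position $e=(u,v)$ has a name of $2J$ bits. All the random choices below are made once, at initialization.

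**Blocks.** Give each row $u$ and each column $v$ independent uniform strings $\mathsf a(u),\mathsf b(v)\in\{0,1\}^J$. For $z\in\{0,1\}^j$, let $R_z$ and $C_z$ be the rows and columns whose strings begin with $z$. We call $R_z\times C_z$ a block of level $j$, and write $S_j$ for the union of these blocks. Then $S_0\supseteq\dots\supseteq S_J$ and $\Pr[e\in S_j]=2^{-j}$.

**Buckets.** For each block of level $j<J$, set

$$w_z=\lceil27\beta^2sn2^{-j}\rceil+|R_z|+|C_z|+1 .$$

In each of $\beta$ repetitions, draw independent uniform *injections* $g_1:R_z\to\mathbb Z_{w_z}$ and $g_2:C_z\to\mathbb Z_{w_z}$. Position $(u,v)$ goes to bucket $g_1(u)+g_2(v)$. Two distinct positions in the same row or column never share a bucket. Any other two positions of the block do so with probability $1/(w_z-1)$.

**Phases.** Draw independent uniform fourth roots of unity $\alpha(u)$ for the rows and $\omega(v)$ for the columns. Put $\phi(u,v)=\alpha(u)\omega(v)$.

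**Counters.** Each bucket stores three kinds of sums over its positions $e$:

- the *total* $\sum A(e)$;
- for each of the $2J$ name bits, the total over the positions in which that bit is 1;
- the *phase sum* $\sum\phi(e)A(e)$.

The entries in $S_J$ are stored individually.

All counters are linear in $A$. For an update $xy'$, place $x(u)$ at index $g_1(u)$ of one vector and $y(v)$ at index $g_2(v)$ of another. The change in the totals of the block is the cyclic convolution of these vectors, which the FFT computes as in [21]. For the other counters, first zero some coordinates of $x$ or $y$, or multiply them by the phases.

**Algorithm 2** *Decode* (subroutine for Sample Tracking)

**Input:** the sketch of $A\ge0$.
**Output:** a sparse complex matrix $M$.

1. Read $W$ from the totals of level 0. If $W=0$, return $0$. Set $\theta=W/(ns)$ and $\theta_j=2^{-j}\theta$.
2. For $j=0,\dots,J-1$ and each block of level $j$:
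   - Every bucket proposes one name. A bit of that name is 1 exactly when its counter exceeds half of the total.
   - For each proposed position $e$ in the block, take the bucket of smallest total among the $\beta$ buckets that contain $e$. Break ties by repetition number.
   - If that total is at least $2\theta_j$, say that $e$ is *caught* at level $j$. If $e$ was not caught before, set $M(e)=2^j\,\overline{\phi(e)}\cdot(\text{phase sum of that bucket})$.
3. Set $M(e)=2^JA(e)$ for each $e\in S_J$ that was never caught. All remaining entries are zero.

### 3.2 Proofs and Analysis

We begin with the subroutine. The probability that an entry is caught is unknown and depends on the other entries. Even so, the output is exactly unbiased and its entries are exactly uncorrelated.

**LEMMA 3.1.** *(Correctness of Decode.) Let $A\ge0$ be any nonzero $n\times n$ matrix. Then $\mathbb EM=A$, and distinct entries of $M$ are uncorrelated. The matrix of variances $V(e)=\mathbb E|M(e)-A(e)|^2$ satisfies*

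$$V(e)\le\min\{5\theta A(e),\,9\theta^2\}+\theta^2/n. \tag{3.1}$$

*In particular, with $\sigma=6d/(s\lambda)\le6/s$,*

$$\max_eV(e)\le\sigma^2\lambda^2,\qquad\|V\|\le\sigma\lambda^2. \tag{3.2}$$

*Proof.* **Step 1: the blocks are balanced.** Let $X$ be a sum of independent variables with values in $[0,L]$. Since $\mathbb E\exp(X/L)\le\exp(2\,\mathbb EX/L)$, Markov's inequality gives

$$\Pr[X>2\,\mathbb EX+L\beta]\le\exp(-\beta). \tag{3.3}$$

Fix $j<J$ and $z\in\{0,1\}^j$. Put $\pi=2^{-j}$, so that $\pi n\ge1$. Define the clipped matrix $H(e)=\min\{A(e)/\theta_j,1\}$. Its entries sum to at most $W/\theta_j=sn/\pi$.

Let $h_u=\sum_{v\in C_z}H(u,v)$. Apply (3.3) to the column strings $n+1$ times. Except with probability $(n+1)\exp(-\beta)$,

$$|C_z|\le2\pi n+\beta\le3\beta\pi n,\qquad h_u\le2\pi\sum_vH(u,v)+\beta\quad\text{for all }u .$$

In that case every $h_u$ is at most $3\beta\pi n$, and $\sum_uh_u\le2sn+\beta n$. Now apply (3.3) to the independent row strings. Except with a further probability $\exp(-\beta)$,

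$$\sum_{e\in R_z\times C_z}H(e)=\sum_{u\in R_z}h_u\le2\pi(2sn+\beta n)+3\beta^2\pi n\le9\beta^2s\pi n. \tag{3.4}$$

**Step 2: large entries are caught and small ones are not.** Condition on strings for which (3.4) holds in every block of level below $J$. Fix $j<J$, a position $e\in S_j$ and one repetition.

If the other entries in the bucket of $e$ sum to at least $\theta_j$, then their $H$-values sum to at least 1. By Markov's inequality, this has probability at most $9\beta^2s\pi n/(w_z-1)\le1/3$. It therefore happens in all $\beta$ repetitions with probability at most $\exp(-\beta)$.

Let $\mathcal G$ be the following event: for every $j<J$ and $e\in S_j$, the other entries in the smallest bucket of $e$ sum to less than $\theta_j$. There are fewer than $2n$ blocks below level $J$, so

$$\Pr[\mathcal G^c]\le\big(2n(n+2)+n^2J\big)\exp(-\beta)\le n^{-9}.$$

On $\mathcal G$, an entry of $S_j$ with $A(e)\ge2\theta_j$ holds a strict majority of its smallest bucket. That bucket proposes $e$, and $e$ is caught. Conversely, a total of at least $2\theta_j$ forces $A(e)>\theta_j$. Thus on $\mathcal G$, for $j<J$ and $e\in S_j$,

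$$A(e)\ge2\theta_j\ \Longrightarrow\ e\text{ is caught at level }j\ \Longrightarrow\ A(e)>\theta_j. \tag{3.5}$$

**Step 3: the sampling weights.** Steps 3 and 4 do not condition on $\mathcal G$. Let $\mathcal F_j$ be generated by the first $j$ bits of all strings and by the injections of levels at most $j$. Whether $e$ is caught at level $j$ is determined by $\mathcal F_j$.

Let $\tau_e$ be the first level at which $e$ is caught, or $J$ if there is none. Define

$$X_j(e)=2^j\,\mathbf 1[e\in S_j],\qquad T_e=X_{\tau_e}(e),\qquad\chi_j(u,v)=(-1)^{\mathsf a_j(u)+\mathsf b_j(v)},$$

where $\mathsf a_j,\mathsf b_j$ denote the $j$-th bits. Since $X_{j+1}=X_j(1+\chi_{j+1})$,

$$T_e-1=\sum_{j<J}\mathbf 1[\tau_e>j]\,X_j(e)\,\chi_{j+1}(e).$$

The coefficient of $\chi_{j+1}(e)$ is $\mathcal F_j$-measurable. Given $\mathcal F_j$, the sign $\chi_{j+1}(e)$ has mean zero. So does $\chi_{j+1}(e)\chi_{j+1}(\tilde e)$ for $\tilde e\ne e$, because the two positions differ in a row or a column. Hence $\mathbb ET_e=1$, the variables $T_e$ are pairwise uncorrelated, and

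$$\operatorname{Var}T_e=\sum_{j<J}\mathbb E\big[\mathbf 1[\tau_e>j]\,X_j(e)^2\big]. \tag{3.6}$$

**Step 4: the reading errors.** We have $M(e)=T_e\,(A(e)+\xi_e)$. Here $\xi_e=0$ if $\tau_e=J$. Otherwise

$$\xi_e=\sum_f\overline{\phi(e)}\,\phi(f)A(f),$$

where $f$ ranges over the other positions of the bucket that was read. Each such $f$ differs from $e$ in both coordinates.

Condition on all strings and injections. This fixes every $T_e$ and every bucket that is read, and leaves the phases independent and uniform. Each term of $\xi_e$ then has mean zero.

For $\tilde e\ne e$, each term of $\xi_e\overline{\xi_{\tilde e}}$ is a multiple of $\overline{\phi(e)}\phi(f)\phi(\tilde e)\overline{\phi(\tilde f)}$. Suppose that $e$ lies in row $u$ and $\tilde e$ does not. As $f$ is not in row $u$ either, $\alpha(u)$ occurs with exponent $-1$ or $-2$. The term therefore has mean zero. If $e$ and $\tilde e$ share a row, the same argument applies to the column of $e$.

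Together with Step 3, this shows that $\mathbb EM=A$, that distinct entries are uncorrelated, and that

$$V(e)=A(e)^2\operatorname{Var}T_e+\mathbb E\big[T_e^2|\xi_e|^2\big]. \tag{3.7}$$

**Step 5: the variances.** We split the expectations in (3.6) and (3.7) according to $\mathcal G$.

By (3.5), level $j$ contributes to (3.6) on $\mathcal G$ only if $2^jA(e)<2\theta$. It then contributes at most $\mathbb EX_j(e)^2=2^j$. So $\mathcal G$ contributes at most

$$4\theta A(e)\,\mathbf 1[A(e)<2\theta]\le\min\{4\theta A(e),8\theta^2\}$$

to the first term of (3.7).

On $\mathcal G$ we also have $T_e|\xi_e|\le\theta$. By (3.5), this quantity vanishes unless $e\in S_j$ for some $j$ with $2^{-j}<A(e)/\theta$. The sets $S_j$ are nested, so that has probability at most $\min\{1,A(e)/\theta\}$. Hence $\mathcal G$ contributes at most $\min\{\theta A(e),\theta^2\}$ to the second term.

On $\mathcal G^c$ we use $2^J<2n$ and $A(e),|\xi_e|\le W\le n^2\theta$. The contribution to both terms together is at most $3n^2W^2n^{-9}\le\theta^2/n$. This proves (3.1).

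Finally, $V(e)\le10\theta^2$, and $0\le V\le5\theta A+(\theta^2/n)\mathbf 1\mathbf 1'$ entrywise. Therefore $\|V\|\le5\theta\lambda+\theta^2\le6\theta\lambda$. Since $\sigma=6\theta/\lambda$, (3.2) follows. ∎

The next lemma uses the two bounds in (3.2) for different terms. This is what yields an error of order $\sigma$ rather than $\sqrt\sigma$.

**LEMMA 3.2.** *(Products of Independent Samples.) Let $M_1,\dots,M_k$ be independent random matrices, each with pairwise uncorrelated entries. Suppose that their means $B_l$ are real, and that the means and the variance matrices $V_l$ satisfy*

$$\|B_l\|\le1,\qquad\max_eV_l(e)\le\sigma^2,\qquad\|V_l\|\le\sigma,\qquad k\sigma\le1 .$$

*For real vectors $p,q$, put $x_i'=p'B_1\cdots B_i$ and $y_j=B_{k-j+1}\cdots B_kq$. Then $Y=p'M_1\cdots M_kq$ has mean $p'B_1\cdots B_kq$, and*

$$\|Y-\mathbb EY\|_{L^2}\le2\sigma\Big(\sum_{i=0}^{k-1}\|x_i\|^2\Big)^{1/2}\Big(\sum_{j=0}^{k-1}\|y_j\|^2\Big)^{1/2}.$$

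*Proof.* The mean follows from independence. Let $D$ be the isometry that sends each standard basis vector $\mathbf e_u$ to $\mathbf e_u\otimes\mathbf e_u$. Because the entries are uncorrelated,

$$\mathbb E[M_l\otimes\overline{M_l}]=B_l\otimes B_l+N_l,\qquad N_l=DV_lD',\qquad\|N_l\|\le\sigma .$$

By independence,

$$\mathbb E|Y|^2=(p\otimes p)'\prod_{l=1}^k(B_l\otimes B_l+N_l)\,(q\otimes q).$$

Expand the product. The term with no factor $N_l$ is $(\mathbb EY)^2$. Group the other terms by the number $i$ of factors before the first $N_l$ and the number $j$ of factors after the last one.

If $i+j=k-1$, the group is the single term

$$\sum_{u,v}x_i(u)^2\,V_{i+1}(u,v)\,y_j(v)^2\le\sigma^2\|x_i\|^2\|y_j\|^2 .$$

If $i+j\le k-2$, the group sums to

$$(x_i\otimes x_i)'N_{i+1}\prod_{l=i+2}^{k-j-1}(B_l\otimes B_l+N_l)\;N_{k-j}(y_j\otimes y_j).$$

Its absolute value is at most $\sigma^2(1+\sigma)^k\|x_i\|^2\|y_j\|^2$. Since $(1+\sigma)^k\le4$, summing over $i$ and $j$ proves the lemma. ∎

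We can now prove the main error bound.

**THEOREM 3.1.** *(Error Bound of Lynx-U.) Let $K\ge1/\gamma$ and $s\ge6K$. At every admissible time, whatever the number and size of the preceding updates,*

$$\|\mathrm{RelErr}\|_{L^2}\le\frac{72}{\gamma s}\Big(\frac{d_1}{\lambda_1}+\frac{d_2}{\lambda_2}\Big)+\frac{\exp(-\gamma K)}{\gamma}\le\frac{144}{\gamma s}+\frac{\exp(-\gamma K)}{\gamma}. \tag{3.8}$$

*Proof.* By linearity, the stored counters are exactly the sketches of the current matrices. Lemma 3.1 therefore applies regardless of the history, with $\sigma_a=6d_a/(s\lambda_a)\le1/K\le\gamma$.

Rescale $p_1,p_2$ to unit Euclidean length, which does not change RelErr. Put

$$\mu_k=p_1'(A_1/\lambda_1)^kp_1,\qquad\nu_k=p_2'(A_2/\lambda_2)^kp_2,\qquad Z=\sum_{k\ge0}\rho^k\mu_k\nu_k .$$

Then $Z$ is the kernel. All $\mu_k,\nu_k$ lie in $[0,1]$, and $Z\ge1$.

Write $i^*=2\lfloor i/2\rfloor$. The spectral theorem gives $\mu_k\le\mu_{i^*}$ and $\nu_k\le\nu_{i^*}$ for all $k\ge i$. Comparison with the even terms of $Z$ gives

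$$\sum_{i\ge0}\rho^i\mu_{i^*}\nu_{i^*}\le2Z. \tag{3.9}$$

Let $E_{1,k}=Y_{1,k}/\lambda_1^k-\mu_k$ and $E_{2,k}=Y_{2,k}/\lambda_2^k-\nu_k$. For $k\le K$, Lemma 3.2 and symmetry give

$$\|E_{1,k}\|_{L^2}\le2\sigma_1\sum_{i<k}\mu_{2i},\qquad\|E_{2,k}\|_{L^2}\le2\sigma_2\sum_{j<k}\nu_{2j}.$$

Before the real part is taken, the error of the estimate is

$$\sum_{k\le K}\rho^k\big(\nu_kE_{1,k}+\mu_kE_{2,k}+E_{1,k}E_{2,k}\big)-\sum_{k>K}\rho^k\mu_k\nu_k .$$

We bound its four parts in $L^2$. By (3.9), the first is at most

$$2\sigma_1\sum_i\mu_{2i}\sum_{k>i}\rho^k\nu_k\le\frac{2\sigma_1}{\gamma}\sum_i\rho^i\mu_{i^*}\nu_{i^*}\le\frac{4\sigma_1Z}{\gamma}.$$

Likewise, the second is at most $4\sigma_2Z/\gamma$.

For the third, $E_{1,k}$ and $E_{2,k}$ are independent, so their $L^2$ norms multiply. Grouping the pairs $(i,j)$ by $l=\min\{i,j\}$, we get the bound

$$\frac{4\sigma_1\sigma_2}{\gamma}\sum_{i,j}\rho^{\max\{i,j\}}\mu_{2i}\nu_{2j}
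\le\frac{8\sigma_1\sigma_2}{\gamma^2}\sum_l\rho^l\mu_{l^*}\nu_{l^*}
\le\frac{16\sigma_1\sigma_2Z}{\gamma^2}\le\frac{8(\sigma_1+\sigma_2)Z}{\gamma}.$$

The fourth is at most $\exp(-\gamma K)/\gamma$. Adding the four bounds and dividing by $Z\ge1$ gives $12(\sigma_1+\sigma_2)/\gamma+\exp(-\gamma K)/\gamma$, which is (3.8). ∎

It remains to choose the parameters and count the cost.

**THEOREM 3.2.** *(Complexities of Lynx-U.) For undirected graphs with $p_a=q_a$, Problem 1 can be solved in $\tilde O(n/(\varepsilon\gamma^2))$ space, with the following worst-case times:*

- *$\tilde O(nr'/(\varepsilon\gamma^2))$ for an update of rank $r'$;*
- *$\tilde O(1/\gamma)$ for a change of one entry;*
- *$\tilde O(n/(\varepsilon\gamma^2))$ for reporting the kernel.*

*Initialization from graphs with $m$ edges takes $\tilde O(m/\gamma+n/(\varepsilon\gamma^2))$ time.*

*Proof.* At each level, $\sum_zw_z=O(\beta^2sn)$. There are $J$ such levels, $\beta$ repetitions and $2J+2$ counters per bucket. One sketch, including its random choices, thus has size $O(ns\log^5n+|S_J|)$.

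A rank-one update takes $O(ns\log^6n+|S_J|)$ time by the FFT. A change of one entry touches $O(\log^3n)$ counters. *Decode* examines one proposal per bucket, so its running time and the number of nonzero entries of $M$ are $\tilde O(ns+|S_J|)$. Line 3 of Algorithm 1 uses each decoded matrix once.

Choose

$$K=\Big\lceil\frac1\gamma\ln\frac8{\gamma\varepsilon}\Big\rceil,\qquad s=\Big\lceil\max\Big\{6K,\frac{1152}{\gamma\varepsilon}\Big\}\Big\rceil .$$

Then (3.8) is at most $\varepsilon/4$, so $\Pr[\mathrm{RelErr}>\varepsilon]\le1/16$.

We have $\mathbb E|S_J|=n^22^{-J}\le n$. At initialization, abandon the run and let it always report 0 if its $2K$ sets $S_J$ have total size above $32Kn$. This has probability at most $1/16$, and it can be checked from the block sizes. The resource bounds now hold in the worst case.

A run is accurate at a given admissible time with probability at least $7/8$. By Hoeffding's inequality, the median of $O(\log(2/\delta))$ independent runs is accurate with probability at least $1-\delta$. Since $Ks=\tilde O(1/(\varepsilon\gamma^2))$, the bounds follow. ∎

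If the weights and update factors are integers of $O(\log n)$ bits, then every counter is a Gaussian integer of $O(\log n)$ bits. The convolutions can be computed exactly, so rounding errors do not accumulate either. The state then occupies $\tilde O(n/(\varepsilon\gamma^2))$ bits.

## 4 *Lynx-D* for Directed Graphs

We now allow directed graphs, arbitrary $p_a,q_a$, and node labels. Errors are measured in units of

$$U=\|p_1\|\,\|q_1\|\,\|p_2\|\,\|q_2\|.$$

For unlabeled graphs with $p_a=q_a$, the term $k=0$ of (2.1) equals $U$. An error of $\varepsilon U$ then implies $\mathrm{RelErr}\le\varepsilon$. For general $p_a,q_a$, relative error requires quadratic space (Section 5.2).

### 4.1 The Proposed Algorithm

Without labels, *Lynx-D* is Algorithm 1 with a larger $s$. With labels, the kernel counts only those pairs of walks in (2.1) whose node label sequences agree. We enforce agreement by random signs shared between the two graphs, a device also used in [5]. The sketches do not depend on the labels, so a label can be changed in constant time.

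**Algorithm 3** *Lynx-D*

**Input:** the updates, the current labels, and an integer $Q\ge1$.
**Output:** $\widehat{\mathrm{Ker}}^{(t)}$.

1. Update and decode the sketches as in Algorithm 1.
2. Repeat $Q$ times, with the same decoded matrices:
   - Draw an independent uniform sign for each pair of a label and an index $l\in\{0,\dots,K\}$.
   - Let $L_{a,l}$ be the diagonal matrix that gives each node of graph $a$ the $l$-th sign of its label.
   - Compute $Y_{a,k}=p_a'L_{a,0}(M_{a,1}L_{a,1})\cdots(M_{a,k}L_{a,k})\,q_a$ for $0\le k\le K$.
   - Record $\mathrm{Re}\sum_{k\le K}c^kY_{1,k}Y_{2,k}$.
3. Return the average of the recorded values.

For unlabeled graphs, take $Q=1$ and $L_{a,l}=I$.

### 4.2 Proofs and Analysis

**THEOREM 4.1.** *(Error Bound of Lynx-D.) Let $s\ge6K$. At every admissible time,*

$$\frac{\|\widehat{\mathrm{Ker}}-\mathrm{Ker}\|_{L^2}}{U}\le\frac{48}{\gamma^2s}+\frac{\exp(-\gamma K)}{\gamma}+\frac1{\gamma\sqrt Q}.$$

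*The last term is absent for unlabeled graphs.*

*Proof.* Normalize the four vectors to unit length, and first fix the signs. The matrix $M_{a,l}L_{a,l}/\lambda_a$ has uncorrelated entries and a mean of norm at most 1. Its variances are those of $M_{a,l}/\lambda_a$.

By Lemmas 3.1 and 3.2, the mean of $Y_{a,k}/\lambda_a^k$ has absolute value at most 1, and its standard deviation is at most $2k\sigma_a$. Since $k\sigma_a\le1$, the sketches contribute to each recorded value an $L^2$ error of at most

$$\sum_{k\le K}\rho^k\big(2k\sigma_1+2k\sigma_2+4k^2\sigma_1\sigma_2\big)\le4(\sigma_1+\sigma_2)\sum_kk\rho^k\le\frac{48}{\gamma^2s}.$$

This holds for every choice of signs. By the triangle inequality it holds for the average too.

Now replace each decoded matrix by the true one. Each recorded value then has absolute value at most $\sum_k\rho^k\le1/\gamma$. The sign attached to a pair of walks has mean 1 if their label sequences agree, and mean 0 otherwise. The $Q$ values are therefore independent unbiased estimates of the kernel truncated at length $K$. Their average has standard deviation at most $1/(\gamma\sqrt Q)$, and it is exact in the unlabeled case.

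Truncation adds at most $\sum_{k>K}\rho^k\le\exp(-\gamma K)/\gamma$. ∎

**THEOREM 4.2.** *(Complexities of Lynx-D.) At each admissible time, error at most $\varepsilon U$ can be achieved with probability $1-\delta$ in $\tilde O(n/(\varepsilon\gamma^3))$ space. An update of rank $r'$ takes $\tilde O(nr'/(\varepsilon\gamma^3))$ worst-case time. Reporting takes $\tilde O(n/(\varepsilon\gamma^3))$ time without labels and $\tilde O(n/(\varepsilon^3\gamma^5))$ time with labels.*

*Proof.* Take $K$ as in Theorem 3.2, $s=\lceil\max\{6K,384/(\gamma^2\varepsilon)\}\rceil$ and, with labels, $Q=\lceil64/(\gamma\varepsilon)^2\rceil$. The bound of Theorem 4.1 is then at most $3\varepsilon/8$. With the same rule for abandoning a run, a run fails with probability at most $9/64+1/16<1/4$. The median argument and the cost count are as in Theorem 3.2. ∎

## 5 Lower Bounds

This section addresses two questions: whether any tracker can use less space, and whether approximating the adjacency matrices could give the same guarantee.

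### 5.1 Space Needed by Any Tracker

In the Index problem, Alice holds $b$ bits and sends one message to Bob, who must output a bit whose position only he knows. Success probability $2/3$ requires a message of $\Omega(b)$ bits, even with shared randomness [25].

**THEOREM 5.1.** *(Space Lower Bound.) Let $n$ be a power of 4, let $8/n\le\gamma\le1/5$, and let $\varepsilon\le1/2400$. Every algorithm for Problem 1 with $\delta=1/3$ keeps $\Omega(\min\{n/(\varepsilon\gamma),n^2\})$ bits. This holds for undirected graphs with uniform $p_a,q_a$, integer weights of $O(\log n)$ bits, and a single update of rank two.*

*Proof.* Let $h$ be the largest power of two not exceeding $\min\{n/8,1/(1200\gamma\varepsilon)\}$. The hypotheses give $h\ge1/\gamma$. Put $N=n/2$ and $c=1/(5n^2)$.

Let the second graph be a perfect matching with unit weights. Then $\lambda_2=1$, and with $B=cA_1$,

$$n^3\,\mathrm{Ker}=\mathbf 1'(I-B)^{-1}\mathbf 1 .$$

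**Encoding.** Alice's graph has $N$ isolated nodes and a core of $N$ nodes, split into groups of $4h$. A group has left nodes $(i,b)$ and right nodes $(j,b)$, for $1\le i,j\le h$ and $b\in\{0,1\}$. It encodes $h^2$ bits $z_{ij}$ by joining left $(i,b)$ to right $(j,b\oplus z_{ij})$ with weight $n^2/h$. In total, $nh/8$ bits are encoded.

Let $B_0$ be the core block of $B$. Its nonzero entries equal $1/(5h)$, and all its row sums equal $1/5$. Alice initializes the tracker and sends its state.

**The update.** Bob wants $z_{ij}$, which indicates whether the left node $u=(i,0)$ and the right node $v=(j,1)$ are adjacent. Let $x=(\mathbf e_u+\mathbf e_v)/\sqrt2$. Let $y$ equal $1/\sqrt N$ on the isolated nodes and zero elsewhere.

Choose a positive multiple $\zeta$ of $1/n$ with $1-4\gamma\le\zeta^2\le1-3\gamma$. One exists because $\gamma\ge8/n$. Bob adds $\zeta(xy'+yx')/c$ to $A_1$. The new weights are the integers $5\sqrt n\,(n\zeta)$.

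**Admissibility.** For $k\ge1$, every entry of $B_0^k$ is at most $5^{-k}/h$. Hence

$$0\le x'B_0^kx\le2\cdot5^{-k}/h. \tag{5.1}$$

Put $\eta=1-\gamma\ge4/5$. By (5.1), $x'(I-B_0/\eta)^{-1}x\le1+1/h\le1+\gamma$. The Schur complement of $\eta I-B$ on the core is

$$\eta\,\big(I-B_0/\eta-\zeta^2xx'/\eta^2\big).$$

It is positive semidefinite, because $\zeta^2(1+\gamma)\le\eta^2$. As $B$ is symmetric and nonnegative, $\|B\|\le1-\gamma$.

**Decoding.** Let $g=x'(I-B_0)^{-1}x$, so that $1\le g\le1+\gamma$. We have $x'B_0x=z_{ij}/(5h)$, and by (5.1) the higher powers contribute at most $1/(10h)$. Therefore

$$z_{ij}=0\ \Rightarrow\ g\le g_-:=1+\frac1{10h},\qquad z_{ij}=1\ \Rightarrow\ g\ge g_+:=1+\frac1{5h}.$$

Eliminating the nodes outside the core gives

$$n^3\,\mathrm{Ker}=N+(\mathbf 1+\zeta\sqrt Nx)'(I-B_0-\zeta^2xx')^{-1}(\mathbf 1+\zeta\sqrt Nx).$$

Now use $(I-B_0)^{-1}\mathbf 1=\frac54\mathbf 1$ and the Sherman–Morrison formula:

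$$n^3\,\mathrm{Ker}=F(g):=\frac{5N}4+\frac{\big(\sqrt N+\frac{5\sqrt2}4\zeta\big)^2}{1-\zeta^2g}.$$

Bob knows the function $F$, and it is increasing on $[1,1+\gamma]$. On that interval $0<1-\zeta^2g\le4\gamma\le4/5$, so the second summand is at least the first. Since $\zeta^2\ge1/5$,

$$\frac{F(g_+)}{F(g_-)}\ge1+\frac12\cdot\frac{\zeta^2(g_+-g_-)}{1-\zeta^2g_+}\ge1+\frac1{400\gamma h}\ge1+3\varepsilon>\frac{1+\varepsilon}{1-\varepsilon}.$$

An estimate with relative error $\varepsilon$ thus reveals $z_{ij}$. By the Index bound, the state has $\Omega(nh)$ bits. ∎

### 5.2 Limits of the Alternatives

**Truncation needs linear rank.** Let both graphs be perfect matchings with distinct weights in $[1,1+1/n]$. Take uniform $p_a,q_a$, $c=1/2$ and a zero update. Then $n^2\mathrm{Ker}\to2$.

Every eigenvector is supported on one edge. Any $r\le n/4$ of them therefore capture at most half of $\|p_a\|^2$. The truncated kernel satisfies $n^2\widehat{\mathrm{Ker}}\le1+\frac14+o(1)$, so $\mathrm{RelErr}\ge3/8-o(1)$.

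**The bound in [1] does not hold as printed.** For this reason we do not compare it numerically with (3.8). Let both graphs consist of two disjoint cliques on $h+1$ and $h$ nodes. Take $r=1$, $c=1/(2h^2)$, uniform $p_a,q_a$ and a zero update. Then $n^2\mathrm{Ker}\to2$ and $n^2\widehat{\mathrm{Ker}}\to5/4$, so $\mathrm{RelErr}\to3/8$.

In the notation of [1], we have $|f|\le8$ whether or not the eigenvalues are taken in absolute value, and $g\ge n$. The stated bound is thus $O(1/n)$. Its derivation, in display (3.9) there, bounds a ratio of bilinear forms by a ratio of Frobenius norms, which is not valid in general.

**Spectral approximation needs more space.** Suppose that a summary yields $\hat A$ with $\|\hat A-A\|\le\varepsilon\|A\|$ with probability $2/3$, where $\varepsilon\le1/5$. Use Alice's graphs with unit weights, and let $h$ be the largest power of two with $h\le n/8$ and $h<1/(16\varepsilon^2)$. Draw her bits from a code with relative distance $1/4$ and $2^{\Omega(nh)}$ words.

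Each of these matrices has norm $h$. The difference of two of them has squared Frobenius norm at least $nh/4$, and hence spectral norm at least $\sqrt h/2>2\varepsilon h$. So $\hat A$ identifies the codeword, and the summary needs $\Omega(\min\{n/\varepsilon^2,n^2\})$ bits.

**Relative error for arbitrary $p,q$ needs quadratic space.** Let Alice encode $\Omega(n^2)$ bits as an unweighted bipartite graph. Concentrate $p_1$ and $q_1$ on two further, isolated nodes, and keep the second graph of Theorem 5.1. Bob joins these two nodes to $u$ and $v$ respectively.

With $c=n^{-5}$, the value $n\,\mathrm{Ker}$ is at least $n^{-15}$ if $u$ and $v$ are adjacent. Otherwise it is at most $\sum_{k\ge4}(cn)^k\le2n^{-16}$. For large $n$, relative error $1/2$ therefore solves Index and needs $\Omega(n^2)$ bits.

## 6 Related Work

We discuss earlier work on (a) graph kernels, (b) dynamic graph mining and (c) sketching.

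**Graph Kernel.** Vishwanathan et al. [3] compute random walk kernels in cubic time. Kang, Tong and Sun [2] introduced the low-rank approximation on which [1] builds. Ahmadinejad et al. [4] apply fast M-matrix solvers to graph kernels. Choromanski et al. [5] give unbiased linear-time estimators for sparse graphs. Iamaletdinov et al. [6] obtain sample counts independent of $n$ for degree-normalized matrices. Apart from [1], these methods are static and assume access to the graphs.

**Dynamic Graph Mining.** The closest work is that of Li et al. [1], to whom the tracking problem and its low-rank update model are due. Recent eigenspace trackers such as [7] also retain only a dominant subspace, and the first example of Section 5.2 applies even when that subspace is exact. Dynamic matrix inversion [8] gives exact answers with quadratic storage. Peng et al. [9] maintain random walk quantities on expanders and certain directed graphs under edge updates. Jin [10] simulates degree-normalized walks in a stream. Kapralov et al. [11] maintain Laplacian sparsifiers in $\tilde O(n/\varepsilon^2)$ space under edge updates.

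**Sketching.** Entrywise sampling [12, 13] approximates a given matrix in spectral norm, and the rounding rule that motivates Problem 2 appears in [12]. Andoni et al. [14] and Jambulapati and Sidford [15] showed that a single cut or Laplacian query can be answered from $\tilde O(n/\varepsilon)$ bits. Our results establish the same saving for the tracked kernel.

Our sketch uses several known devices:

- Nested subsampling is due to Indyk and Woodruff [16], and our stopping rule is related to the recursive estimator of Braverman and Ostrovsky [17].
- Smallest-bucket estimates and bitwise identification come from Cormode and Muthukrishnan [18, 19].
- Signed counters come from [20]. Complex phases have been used in product sketches, for example in [24].
- Hashing an outer product by convolution is due to Pagh [21]. Swartworth and Woodruff [22] give sampling sketches that apply quickly to rank-one tensors.
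- Products of sketches have been used to estimate traces of matrix powers [23].

What we add is a way to extract a whole exactly unbiased, uncorrelated sample matrix under near-linear-time rank-one updates (Lemma 3.1), the analysis that turns it into a $1/s$ kernel error (Lemma 3.2 and Theorem 3.1), and the lower bound.

## 7 Conclusion

The random walk kernel can be tracked to any accuracy with the near-linear resources that *Cheetah-U* was designed for.

1. **Algorithm and Analysis.** For nonnegative weights, equal starting and ending probabilities and a fixed margin $\gamma$, *Lynx* has relative error $\varepsilon$ after any number of updates. It uses $\tilde O(n/\varepsilon)$ space and time per rank-one update, on undirected and directed graphs.
2. **Optimality.** The dependence of the space on $n$ and $\varepsilon$ is optimal up to logarithmic factors. No method that approximates the matrices to relative error $\varepsilon$ in spectral norm can attain it.

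For undirected graphs, a factor $1/\gamma$ remains between the upper and lower bounds. We also leave open the case of updates chosen in response to earlier estimates.
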